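# STORAGE CAPACITY OF THE PARAMETRICAL NEURAL NETWORK FOR STRONGLY DISTORTED PATTERNS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A parametrical network of $N$ neurons with $q$ frequencies stores $p$ random patterns. Its sequential dynamics starts from a pattern with phase noise $a$ and frequency noise $b$. Put $s=(1-2a)(1-b)$. Suppose that $q\to\infty$, that $a\le a_0<1/2$, that $qs$ outgrows every power of $\ln q$, and that $Ns\ge\ln^{10}(Nq)$. We prove that the Hebb network restores all but a vanishing fraction of the neurons if $p\le(1-\varepsilon)p_*$, where

$$p_*=\frac{Nq^2s^2}{2\left(\sqrt{\ln q}-\sqrt{\ln(1/s)}\right)^2}.$$

The restoration is exact if also $p\le(1-\varepsilon)Nq^2/(4\ln Nq)$. For $a=0$ there is a matching converse: if $p\ge(1+\varepsilon)p_*$, almost no wrong frequency is corrected during $(qs)^c$ sweeps, where $c=c(\varepsilon)>0$. We also give a different symmetric one-shot recording rule for which the factor $s^2$ disappears. For every $q\ge1$ it gives exact recognition of order $Nq^2/\ln(Nq)$ patterns whenever $\ln^2(Nq)/\sqrt N\le s\le1/50$.

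## 1. INTRODUCTION

In the papers [1,2] an associative memory was studied whose neurons exchange pulses with $q$ frequencies and two phases. Each neuron emits the frequency and the phase of the strongest component of its input. Suppose that every phase of a stored pattern is reversed with probability $a$, and every frequency is changed with probability $b$. For this distortion Litinskii, Kryzhanovsky and Fonarev [1] obtained the capacity estimate

$$\bar p=\frac{Nq^2s^2}{2\ln N},\qquad s=(1-2a)(1-b).\tag{1}$$

The network is closely related to the Potts network of Kanter [3]. For fixed $q$, rigorous bounds of order $N/\ln N$ for exact retrieval in the Potts network are due to Löwe and Vermet [4], and a linear lower bound with errors allowed is given in [5]. For large $q$, the replica calculation of Kropff and Treves [6] predicts a capacity of order $Nq^2/\ln q$.

The estimate (1) asks every neuron to be right at its first update. Even if we ask this only of most neurons, the signal must outweigh the largest of $q$ noise amplitudes, which suggests the capacity $Nq^2s^2/(2\ln q)$. The actual dynamics needs less. It is enough that an updated neuron be right more often than a neuron of the input, because then the signal grows while the sweep goes on. This leads to

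$$p_*(s)=\frac{Nq^2s^2}{2\left(\sqrt{\ln q}-\sqrt{\ln(1/s)}\right)^2}.\tag{2}$$

Here we prove that the network of [1], with its own interconnections and dynamics, attains (2) under the large-$q$ conditions (5) below (Theorem 1). For pure frequency noise it cannot exceed (2) within a small power of $qs$ sweeps (Theorem 2). Finally, for $\ln^2(Nq)/\sqrt N\le s\le1/50$, we remove the factor $s^2$ by changing the recording rule (Theorem 3).

## 2. VECTOR FORMALISM

A neuron has $2q$ states $\pm e_k$, where $e_1,\dots,e_q$ is the standard basis of $\mathbb R^q$. We call $k$ the frequency of the state. The patterns $X_\mu=(x_{\mu1},\dots,x_{\mu N})$, $\mu=1,\dots,p$, have independent uniformly distributed entries. Except in Section 5, the interconnections are given by the Hebb rule

$$T_{ij}=\sum_{\mu=1}^p x_{\mu i}x_{\mu j}^{\top}\quad(i\ne j),\qquad T_{ii}=0.\tag{3}$$

The pattern to be recognized is $X_1$. In the state $X=(x_1,\dots,x_N)$ the local field splits into a signal and an internal noise $\xi_i$:

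$$h_i=\sum_jT_{ij}x_j=V_1^ix_{1i}+\xi_i,\qquad \xi_i=\sum_{\mu\ge2}V_\mu^ix_{\mu i},\qquad V_\mu^i=\sum_{j\ne i}\langle x_{\mu j},x_j\rangle.\tag{4}$$

An update replaces $x_i$ by a state $u$ maximizing $\langle u,h_i\rangle$. In case of a tie the neuron keeps its state if possible, and otherwise takes the first maximizer in a fixed list. A *sweep* updates the neurons $1,\dots,N$ in turn. Each change lowers the energy $-\frac12\sum_i\langle x_i,h_i\rangle$, so a fixed point is eventually reached. An *error* is a neuron with $x_i\ne x_{1i}$.

The initial state $Y=(y_1,\dots,y_N)$ is obtained from $X_1$ by the distortion described above. The noise acts independently on different neurons and is independent of the other patterns. We write $r=1-b$.

In Sections 3 and 4 we consider any sequence of parameters with

$$q\to\infty,\qquad \frac{\ln(qs)}{\ln\ln q}\to\infty,\qquad Ns\ge\ln^{10}(Nq),\qquad a\le a_0<\tfrac12.\tag{5}$$

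Thus the input agrees with the pattern noticeably more often than by chance, and in at least polylogarithmically many places. The number $q$ may grow arbitrarily slowly, or faster than any power of $N$. Note that $s\le r\le Cs$.

We fix $0<\varepsilon<1$. Positive constants $c,C$ may depend on $\varepsilon$ and $a_0$. The abbreviation whp means "with probability tending to one". Put

$$L=\ln q,\qquad\Lambda=\sqrt{2L},\qquad\sigma=\frac{\sqrt{pN}}q,\qquad g(\lambda)=\lambda\Lambda-\frac{\lambda^2}2,\qquad\lambda_*(s)=\Lambda-\sqrt{2\ln(1/s)}.$$

Then $g(\lambda_*)=\ln(qs)$ and $1/\Lambda\le\lambda_*\le\Lambda$. The equality $p=p_*(s)$ means $sN=\lambda_*\sigma$. Direct expansion gives, for $0\le\lambda\le\Lambda$ and $0\le t\le1$,

$$g(\lambda)\ge\lambda\Lambda/2,\qquad g((1-t)\lambda)\le(1-t^2)g(\lambda).\tag{6}$$

## 3. INTERNAL NOISE

In this section $X_1$ and $Y$ are fixed, and the randomness comes from the patterns $\mu\ge2$. We begin with the noise in a state that does not depend on these patterns.

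**Lemma 1.** *Fix a state of the network. Let $u$ be a neuron state, or a difference of two states with different frequencies. If $\bar\sigma\ge\sigma$, $x>0$ and $(x/\bar\sigma)^2(1+N/q)\to0$, then*

$$\Pr\{\langle u,\xi_i\rangle\ge x|u|\bar\sigma\}\le e^{-(1-o(1))x^2/2}.$$

*Proof.* We have exactly

$$\mathbb Ee^{t\langle u,\xi_i\rangle}=\Big[1+\frac{|u|^2}q\Big(\big(1+\tfrac{\cosh t-1}q\big)^{N-1}-1\Big)\Big]^{p-1}.$$

For $t=x/(|u|\bar\sigma)$ this is at most $e^{(1+o(1))x^2/2}$. Markov's inequality finishes the proof. ∎

By (5), the last hypothesis of the lemma holds whenever $x\le2\Lambda$ and $\bar\sigma\ge sN/(10\Lambda)$.

The states produced by the dynamics do depend on the patterns, so we also need uniform estimates. Write $[v]$ for $v$ clipped to the interval $[-B,B]$. Let $V$ be a sum of $l$ independent variables, each equal to $\pm1$ with probabilities $1/(2q)$ and to $0$ otherwise. If $B\ge\max(1,l/q)$, then

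$$\mathbb E\,[V]^2e^{[V]^2/(24B)}\le Cl/q.\tag{7}$$

To see this, let $V'$ be the sum of $l-1$ of the terms. Bernstein's inequality gives $\Pr\{|V'|\ge u\}\le2e^{-u^2/(3B)}$ for $0\le u\le B$, and so $\mathbb Ee^{[V']^2/(4B)}\le C$. With $f(v)=[v]e^{[v]^2/(24B)}$, the left side of (7) is at most

$$\mathbb E\,Vf(V)=\frac l{2q}\,\mathbb E\big(f(V'+1)-f(V'-1)\big).$$

On $[V'-1,V'+1]$ we have $f'\le Ce^{[V']^2/(4B)}$, which proves (7).

**Lemma 2.** *Fix a neuron $i$ and a set $K$ of frequencies. Let $S$ be the set of $\mu\ge2$ for which $x_{\mu i}$ has its frequency in $K$. Suppose that $B=\sigma/L^2\to\infty$ and $|K|\sigma\ge NL^2$. Then with probability at least $1-2e^{-N}$, simultaneously for all states of the network,*

$$\frac1{|K|}\sum_{\mu\in S}(V_\mu^i)^2\,\mathbf 1\{|V_\mu^i|\le B\}=(1+o(1))\sigma^2.\tag{8}$$

*Proof.* The hypotheses give $B\ge N/q$ and $p|K|/q\ge NL^4$. Hence $|S|=(1+O(1/L))p|K|/q$ outside probability $e^{-N}$.

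Fix $S$ and a state of the network. The summands $D_\mu$ in (8) are independent, and they do not involve the entries $x_{\mu i}$ that determine $S$. The truncation lowers their mean by at most $\mathbb E(V_\mu^i)^4/B^2\le4N/(qB)$. So $\mathbb ED_\mu=(1+o(1))N/q$. By (7),

$$\mathbb Ee^{\theta(D_\mu-\mathbb ED_\mu)}\le e^{C\theta^2BN/q}\qquad\text{for }|\theta|\le1/(48B).$$

Take $\theta=\pm1/(BL)$ and sum over the $(2q)^N$ states. Outside probability $e^{-N}$, every sum $\sum_{\mu\in S}D_\mu$ lies within $C|S|N/(qL)+CBNL^2$ of its mean. This is $o(|K|\sigma^2)$. ∎

**Lemma 3.** *Let $1\le k\le N$, $B\ge\max(1,k/q)$ and $\ell_k=\ln(eqN/k)$. Consider sequences $(u_i)$ and $(w_j)$ of length $N$ whose entries are neuron states or zeros, each with at most $k$ nonzero entries. With probability at least $1-e^{-k\ell_k}$, all of them satisfy*

$$\Big|\sum_{\mu\ge2}\sum_i\langle x_{\mu i},u_i\rangle\Big[\sum_{j<i}\langle x_{\mu j},w_j\rangle\Big]\Big|\le Ck\Big(\sigma\sqrt{k\ell_k/N}+B\ell_k\Big),\tag{9}$$

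*as well as the same inequality with $j>i$.*

*Proof.* Fix the two sequences. Let $Q$ be the contribution of one pattern, and let $R_i$ be its clipped inner sums. For $|t|\le c/B$ put $A=(4t^2/q)\sum_{i:u_i\ne0}R_i^2$.

Revealing the entries of the pattern in increasing order gives $\mathbb Ee^{2tQ-A}\le1$. By the Cauchy–Schwarz inequality, convexity and (7),

$$(\mathbb Ee^{tQ})^2\le\mathbb Ee^{A}\le\max_i\mathbb Ee^{4t^2kR_i^2/q}\le e^{Ct^2k^2/q^2}.$$

The patterns are independent, and there are at most $e^{4k\ell_k}$ pairs of sequences. Hence for a given $0<t\le c/B$, with the stated probability, all the sums in (9) are at most $Ctpk^2/q^2+Ck\ell_k/t$. Optimizing $t$ gives (9). For $j>i$ we reverse the order. ∎

The last lemma describes the competition of frequencies inside one neuron. Let $K$ be a set of at least two frequencies. Let $\zeta_\mu$ be independent states, uniform among those with frequency in $K$. For given numbers $v_\mu$ put

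$$Z=\sum_\mu v_\mu\zeta_\mu,\qquad B=\sigma/L^2,\qquad\tau^2=\frac1{|K|}\sum_\mu v_\mu^2\,\mathbf 1\{|v_\mu|\le B\}.$$

**Lemma 4.** *Suppose that $\tau=(1+o(1))\sigma$ and $0\le\lambda\le\Lambda$.*

*(i) Let $h$ be a given vector, let $\zeta$ be one more independent state of the same kind, and let $|m|\le\lambda\tau$. The probability that the frequency of $\zeta$ has maximal modulus among the $K$-coordinates of $h+Z+m\zeta$ is at most $Ce^{g(\lambda)}/|K|$. If $h=0$, the same holds for a fixed $\zeta$.*

*(ii) Let all $|v_\mu|\le B$, let $m\ge\lambda\tau$, and fix a state $\zeta$ with frequency in $K$. With probability at least $c\,e^{(1-o(1))g(\lambda)}/q$, the number $\langle\zeta,Z\rangle+m$ exceeds both $\Lambda\sigma/2$ and the moduli of all other coordinates of $Z$.*

*(iii) If all $|v_\mu|\le B$, then $\Pr\{\|Z\|_\infty>2\Lambda\sigma\}\le q^{-2}$.*

*Proof.* Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. We use the following form of the Cramér–Feller theorem [7]. A sum of independent centred variables bounded by $B$, with total variance $\rho^2$, exceeds $x\rho$ with probability $(1+o(1))\bar\Phi(x)$, uniformly in $0\le x\le x_0$, provided that $(1+x_0)^3B/\rho\to0$.

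Condition on the frequencies of the $\zeta_\mu$. The coordinates of $Z$ are then independent. Let $S_k$ be the part of the $k$-th coordinate that comes from terms with $|v_\mu|\le B$. By Bernstein's inequality, outside probability $2qe^{-cL^2}$, all the $S_k$ have conditional variance $(1+O(1/L))\tau^2$. This exceptional probability is negligible in all three assertions. Off the exceptional event, up to constant factors,

$$\Pr\{S_k>x\tau\}\asymp\Pr\{S_k\ge x\tau\}\asymp\bar\Phi(x)\qquad(x\le3\Lambda).\tag{10}$$

A union bound now gives (iii).

For (i), observe that $\varphi(u-\lambda)\le e^{g(\lambda)}\varphi(u)$ when $u\le\Lambda$, and that $\bar\Phi(\Lambda-\lambda)\le e^{g(\lambda)}/q$. So (10) gives

$$\Pr\{S_k\ge(x-\lambda)\tau\}\le Ce^{g(\lambda)}\big(\Pr\{S_k>x\tau\}+1/q\big)\tag{11}$$

for $x\le\Lambda$. For $x>\Lambda$ the left side is at most $C\bar\Phi(\Lambda-\lambda)$, so (11) holds for every $x$.

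Condition further on $\zeta$, with frequency $k$, and on all signs that do not enter $S_k$. The $k$-th coordinate of $h+Z$ is $S_k+d$ with $d$ known. The largest other modulus in $K$ is a known number $H$. The event in (i) implies

$$S_k\ge H-d-\lambda\tau\qquad\text{or}\qquad-S_k\ge H+d-\lambda\tau.$$

By (11) its conditional probability is at most $Ce^{g(\lambda)}(\Pr\{|S_k+d|>H\}+2/q)$. The inequality $|S_k+d|>H$ says that $k$ is the strict winner for $h+Z$. Since $k$ is uniform in $K$ and independent of $Z$, this has unconditional probability at most $1/|K|$. The assertion for $h=0$ follows by symmetry.

For (ii), choose $x$ with $\bar\Phi(x)=c_1/q$, where $c_1$ is a small constant. Then $x=(1-o(1))\Lambda$. By (10), all other coordinates have modulus at most $x\tau$ with conditional probability at least $1/2$. Independently of them, $\langle\zeta,Z\rangle>(x-\lambda)\tau$ with conditional probability at least

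$$c\,\bar\Phi(x-\lambda)\ge c\,e^{\lambda x-\lambda^2/2}\,\bar\Phi(x).$$

By (6) the exponent is $(1-o(1))g(\lambda)$. ∎

## 4. STORAGE CAPACITY OF NETWORK

Put $\eta=L^{-4}$. We call a neuron *open* if its frequency in $Y$ is wrong. By Kolmogorov's maximal inequality and (5), whp, for all $i$,

$$\Big|\sum_{j\le i}\langle x_{1j},y_j\rangle-si\Big|\le\eta sN,\qquad\big|\#\{j\le i:\ j\text{ is not open}\}-ri\big|\le\eta sN.\tag{12}$$

We fix $X_1$ and $Y$ with this property.

In Sections 4.1–4.3 we show that the pattern is recognized when $p\le(1-\varepsilon)p_*(s)$. With $\delta=\varepsilon/10$, this assumption gives

$$sN\ge(1+4\delta)\lambda_*\sigma,\qquad\text{and in particular}\qquad\sigma\le sN\Lambda.\tag{13}$$

### 4.1. Propagation of errors

Let us compare a sweep with an ideal sweep that starts from a reference state $Y'$ and makes no errors. The *ideal field* and the *margin* of neuron $i$ are

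$$\bar h_i=\sum_{j<i}T_{ij}x_{1j}+\sum_{j>i}T_{ij}y'_j\qquad\text{and}\qquad\min_{u\ne x_{1i}}\langle x_{1i}-u,\bar h_i\rangle.$$

Put $\omega(k)=C_0(\sigma\sqrt{k\ell_k/N}+k\ell_k)$, where $C_0$ is a large constant. This function increases on $1\le k\le N$.

**Lemma 5.** *Whp the following holds for every $Y'$ and every integer $1\le k\le N$. Suppose that at most $k/4$ neurons have margin below $\omega(k)$. Then any sweep whose initial state differs from $Y'$ at no more than $k$ neurons makes fewer than $k/2$ errors.*

*Proof.* Since $\sum_ke^{-k\ell_k}\to0$, whp Lemma 3 holds for every $k$ with $B=k$. For this choice the clipping has no effect.

Let $x_j$ be the initial states and $z_j$ the new ones. Suppose that there are at least $k/2$ errors. Among the first $\lceil k/2\rceil$ of them, at least $k/4$ have margin at least $\omega(k)$. Call this set $I$. Then

$$\sum_{i\in I}\langle z_i-x_{1i},\,h_i-\bar h_i\rangle\ge k\omega(k)/4,$$

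where

$$h_i-\bar h_i=\sum_{j<i}T_{ij}(z_j-x_{1j})+\sum_{j>i}T_{ij}(x_j-y'_j).$$

The first pattern contributes at most $8k^2$ to the left side of the inequality. The other patterns contribute eight sums of the form (9). For large $C_0$ this is a contradiction. ∎

### 4.2. The first sweep

We show that whp the first sweep makes at most $\eta N$ errors. Passing to subsequences, it is enough to treat three cases:

* (a) $s=q^{-o(1)}$;
* (b) $sN\ge10\Lambda\sigma$;
* (c) $sN<10\Lambda\sigma$, and $s\le q^{-\kappa}$ for a fixed $\kappa>0$.

**Cases (a) and (b).** Take $Y'=Y$. By (12) the signal in every ideal field is at least $(1-o(1))sN$. Lemma 1 applies to its noise $\bar\xi_i$.

In case (a) we have $\lambda_*=(1-o(1))\Lambda$. Hence $\bar\sigma=sN/((1+3\delta)\Lambda)$ is at least $\sigma$. Outside probability $q^{-c}$,

$$\langle x_{1i},\bar\xi_i\rangle\ge-\delta\Lambda\bar\sigma,\qquad\|\bar\xi_i\|_\infty\le(1+\delta)\Lambda\bar\sigma,\tag{14}$$

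and then the margin is at least $\delta sN/2$. By Markov's inequality, whp there are at most $q^{-c/2}N$ exceptions.

In case (b) take $\bar\sigma=sN/(10\Lambda)$. Outside probability $q^{-2}$ we have $\|\bar\xi_i\|_\infty\le sN/5$, and then the margin is at least $sN/2$. Whp there are at most $N/q$ exceptions.

In both cases put $k=\lfloor\eta sN\rfloor$. The number of exceptions is below $k/4$. Also $\ell_k\le3L$ and $\sigma\le sN/\Lambda$, so $\omega(k)=o(sN)$. Lemma 5 gives the claim.

**Case (c).** Now almost all of the earliest updates may be wrong. Put

$$n=\lfloor\eta N/2\rfloor,\qquad B=\sigma/L^2.$$

From (5), (13) and the definition of this case,

$$N/q+\ln(Nq)+\ln p=o(B),\qquad B=o(sN),\qquad rN=o(n).\tag{15}$$

Let $z_i$ be the state chosen at step $i$. The quantities $V^i_\mu$ and $\xi_i$ will refer to that step. Let $\mathcal F_i$ be generated by the entries $x_{\mu j}$ with $j<i$, together with the numbers $\langle x_{\mu j},y_j\rangle$ for all $\mu$ and $j$.

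The whole history before step $i$, and all the $V_\mu^i$, are determined by $\mathcal F_i$. Let $K$ consist of all frequencies except that of $y_i$. Given $\mathcal F_i$, those entries $x_{\mu i}$, $\mu\ge2$, that are orthogonal to $y_i$ are still independent and uniform among the states with frequency in $K$. Thus the $K$-coordinates of the noise have exactly the form considered in Lemma 4.

The remaining coordinate $\langle y_i,\xi_i\rangle$ is determined by $\mathcal F_i$. We call the step *quiet* if $|\langle y_i,\xi_i\rangle|\le\Lambda\sigma/2$.

We call step $i$ *regular* if the following conditions hold at this step and at all earlier ones.

* (R1) Fewer than $2n$ errors have been made before step $i$.
* (R2) For every $\mu\ge2$, $\ \sum_{j<i}|\langle x_{\mu j},z_j\rangle|+\sum_{j\le N}|\langle x_{\mu j},y_j\rangle|\le B$.
* (R3) $V_1^i\ge(1+2\delta)\lambda_*\sigma$ if $i\le n$, and $V_1^i\ge10\Lambda\sigma$ if $i>n$.
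* (R4) The estimate (8) holds for the current state, with the error term supplied by Lemma 2.

Regularity is determined by $\mathcal F_i$, and (R2) implies $|V^i_\mu|\le B$ for $\mu\ge2$. By Lemma 2, whp (R4) holds at every step. We shall prove that whp every step is regular.

*One regular step.* Conditionally on $\mathcal F_i$ we have four estimates.

1. For each $\mu\ge2$, the event $z_i=\pm x_{\mu i}$ with $x_{\mu i}\perp y_i$ has probability at most $C/q$. This is Lemma 4(i) with $\zeta=x_{\mu i}$, $m=V^i_\mu$, $h=V_1^ix_{1i}$ and $\lambda=2/L^2$. Removing the term $\mu$ from $Z$ changes $\tau^2$ only by $o(\sigma^2)$.

2. If neuron $i$ is open, then $z_i=-x_{1i}$ has probability at most $C/q$. Indeed $V^i_1\ge0$, so this event forces the right frequency to be maximal in $K$ even without the signal. Lemma 4(i) applies with $m=0$.

3. If the neuron is open, the step is quiet and $i\le n$, then $z_i=x_{1i}$ with probability at least $\pi=sL^{10}$. To see this, apply Lemma 4(ii) with $\lambda=\min\{(1+\delta)\lambda_*,\Lambda\}$. If $\lambda=\Lambda$, it gives $q^{-o(1)}$, which exceeds $\pi$ because $s\le q^{-\kappa}$. Otherwise (6) gives $g(\lambda)\ge\ln(qs)/(1-\delta^2/4)$. The probability is then at least $s(qs)^c$, which exceeds $\pi$ by (5).

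4. If the neuron is open, the step is quiet and $i>n$, an error has probability at most $q^{-2}$. This follows from (R3) and Lemma 4(iii).

*Summation over the steps.* Suppose that the conditional probabilities of adapted events add up to at most $m$. Then at least $u$ of them occur with probability at most $e^{(e-1)m-u}$. With (15), this shows that whp the events in item 1, for each $\mu$, and the events in item 2 each occur at no more than $B/4$ regular steps. For the same reason, whp every pattern $\mu\ge2$ shares its frequency with $Y$ at no more than $B/4$ neurons, and likewise with $X_1$.

By Markov's inequality, whp item 4 produces at most $N/q$ errors.

For the trials in item 3, the quantity

$$\exp\big\{(1-e^{-1})\pi\cdot\#\text{trials}-\#\text{successes}\big\}$$

is a supermartingale. Hence whp, if there are at least $n/2$ such trials, there are at least $n\pi/4$ successes.

*Most regular steps are quiet.* Let $E$ be the set of errors made before the last regular step, so that $|E|<2n$. Let $\bar\xi_i$ be the noise in the ideal field with $Y'=Y$. At a regular step,

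$$\langle y_i,\xi_i\rangle=\langle y_i,\bar\xi_i\rangle+\sum_{\mu\ge2}\langle x_{\mu i},y_i\rangle\sum_{j<i,\,j\in E}\langle x_{\mu j},z_j\rangle-\sum_{\mu\ge2}\langle x_{\mu i},y_i\rangle\sum_{j<i,\,j\in E}\langle x_{\mu j},x_{1j}\rangle.$$

By Lemma 1 the first term exceeds $\Lambda\sigma/4$ in modulus with probability at most $q^{-c}$. Whp this happens at no more than $n/12$ neurons.

Both inner sums are at most $B$ in modulus, so clipping does not alter them. Suppose that the second or the third term exceeds $\Lambda\sigma/8$ in modulus at $\lceil n/12\rceil$ regular steps. Take $u_i=\pm y_i$ at these steps, with the sign of that term, and $u_i=0$ elsewhere. The left side of (9) is then at least $n\Lambda\sigma/96$. But for $k=2n$ its right side is at most

$$Cn\sigma\big(\sqrt{\eta L}+1/L\big)=o(n\sigma).$$

Therefore, by Lemma 3, whp at most $n/4$ regular steps fail to be quiet.

*Induction.* Assume that all these events hold and that the steps before $i$ are regular. By (12) at most $2rN$ neurons are not open. The number of errors before step $i$ is therefore at most

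$$n+n/4+2rN+N/q<2n,\tag{16}$$

which is (R1).

The second sum in (R2) is at most $B/4$. In the first sum, the states $z_j=\pm y_j$ contribute at most $B/4$, and the other states contribute at most $B/4$ by item 1. This gives (R2).

If $i\le n$, then (12) and item 2 give

$$V_1^i\ge sN-C\eta sN-B/4=(1-o(1))sN,$$

and (R3) follows from (13). If $i>n$, at least $n-n/4-2rN\ge n/2$ of the first $n$ steps were open and quiet. Hence

$$V_1^i\ge n\pi/4-2rN-B/4\ge sNL^6/10.$$

This exceeds $10\Lambda\sigma$, which is at most $20LsN$ by (13). Again (R3) holds.

Thus every step is regular. Applying (16) with $i=N+1$, we see that the first sweep makes at most $\eta N$ errors.

### 4.3. The later sweeps

In all three cases $N\ge(1+3\delta)\Lambda\sigma$. In case (c) this follows from $\Lambda\sigma\le2LsN=o(N)$.

Take $Y'=X_1$ and repeat (14) with $s$ replaced by $1$. Whp the number $d$ of neurons with margin below $\delta N/2$ is at most $q^{-c}N$. Moreover $\omega(k)=o(N)$ for $k\le\eta N$. By Lemma 5, a sweep that starts with $l\le\eta N$ errors ends with fewer than

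$$\tfrac12\max(l,4d,1)$$

errors. After $\lceil\log_2N\rceil$ such sweeps the number of errors is at most $2d$, and it never exceeds this value again.

Suppose in addition that $p\le(1-\varepsilon)Nq^2/(4\ln Nq)$. Apply Lemma 1 in the state $X_1$, with $\bar\sigma^2=(1-\varepsilon)N^2/(4\ln Nq)$. Take $u=z-x_{1i}$, where $z$ is a state of another frequency, or $u=-x_{1i}$. For the level $(1-\varepsilon/4)N$ we have $x/\bar\sigma=O(\ln(Nq)/N)$, so the lemma applies and gives

$$\Pr\{\langle u,\xi_i\rangle\ge(1-\varepsilon/4)N\}\le(Nq)^{-1-\varepsilon/3}.$$

There are fewer than $2Nq$ such events. Whp all margins are therefore at least $\varepsilon N/4-1$, and $d=0$. We have obtained the following result.

**Theorem 1.** *Assume (5), and let $p\le(1-\varepsilon)p_*(s)$. There is $c=c(\varepsilon)>0$ such that whp the network (3), started from $Y$, has at most $q^{-c}N$ errors after $1+\lceil\log_2N\rceil$ sweeps and after every later sweep. If also*

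$$p\le(1-\varepsilon)\frac{Nq^2}{4\ln(Nq)},\tag{17}$$

*then whp the network reaches $X_1$ exactly within this time and stays there.*

### 4.4. The overloaded network

Now let $p\ge(1+\varepsilon)p_*(r)$. We show that almost no open neuron finds its right frequency for a long time. Put

$$\delta=\varepsilon/20,\qquad M=\lfloor(qr)^{\delta^2/3}\rfloor.$$

We allow any prescribed schedule of sequential or simultaneous updates in which each neuron is updated at most $M$ times.

For an open neuron $i$, let $G_i$ be the event that it takes its right frequency at some update, and that $|V_1^i|\le(1+2\delta)rN$ at the first such update.

Choose an independent random set $K$ of $\lceil q/(4M)\rceil$ frequencies, uniformly among the sets that contain the frequency of $x_{1i}$ but not that of $y_i$. Define a *restricted dynamics* in which neuron $i$ may choose only frequencies outside $K$. All other neurons follow the usual rule.

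On $G_i$, neuron $i$ has chosen fewer than $M$ frequencies before it first takes the right one. Each of them belongs to $K$ with probability at most $1/(2M)$. So with probability at least $1/2$ over $K$, the two dynamics coincide up to that update. Consequently $\Pr G_i$ is at most twice the probability of the following event for the restricted dynamics: at one of the updates of neuron $i$, we have $|V_1^i|\le(1+2\delta)rN$, and the right frequency has maximal modulus in $K$.

Fix $K$. The entire restricted trajectory is determined by the entries $x_{\mu j}$ with $j\ne i$ and by the coordinates of the $x_{\mu i}$ outside $K$. Given these data, the entries $x_{\mu i}$, $\mu\ge2$, with frequency in $K$ are independent and uniform.

We have $\sigma\ge\sqrt{1+\varepsilon}\,rN/\lambda_*(r)\ge rN/\Lambda$, so the hypotheses of Lemma 2 follow from (5). Thus, outside probability $2e^{-N}$, the relation $\tau=(1+o(1))\sigma$ holds at all times. It implies

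$$(1+2\delta)rN\le(1-\delta)\lambda_*(r)\,\tau.$$

Apply Lemma 4(i) at each update of neuron $i$, with $h=0$ and $\lambda=(1-\delta)\lambda_*(r)$. Large overlaps with other patterns cause no difficulty, since that part of the lemma permits them. By (6),

$$\Pr G_i\le CM^2\,\frac{(qr)^{1-\delta^2}}q+4e^{-N}\le Cr(qr)^{-\delta^2/3}.$$

By Markov's inequality, whp the event $G_i$ occurs for at most a fraction $r(qr)^{-\delta^2/4}$ of the open neurons.

It remains to remove the condition on $V_1^i$, which we do by induction on time. Suppose that $G_j$ holds for every open neuron $j$ that has so far reached its right frequency. By (12), at most $(1+o(1))rN$ neurons have the right frequency at this moment. Hence all $|V_1^i|\le(1+2\delta)rN$, and any open neuron that next reaches its right frequency also satisfies $G_i$.

Finally, suppose that $p\le Nq^2$. Each entry of each $T_{ij}$ is bounded in modulus by a binomial variable with mean at most $N$. Whp all entries are therefore at most $3N$ in modulus, and the energy ranges over an interval of length at most $3N^3$. Every change lowers it by at least one, so the sequential dynamics stops within $3N^3$ sweeps. This is fewer than $M$ if $qr$ is a sufficiently large power of $N$. We arrive at the converse.

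**Theorem 2.** *Assume (5), put $r=1-b$, and let $p\ge(1+\varepsilon)p_*(r)$. There is $c=c(\varepsilon)>0$ such that whp at most a fraction $r(qr)^{-c}$ of the initially wrong frequencies are ever corrected during the first $(qr)^c$ sweeps. The same holds for parallel dynamics.*

*If also $p\le Nq^2$ and $qr\ge N^{C}$, with $C=C(\varepsilon)$ sufficiently large, then for the sequential dynamics the conclusion holds for all time.*

## 5. RECORDING WITH RANDOM GAINS

Let us show that the same neurons and the same sweeps can recognize a pattern without the loss $s^2$, if the patterns are recorded differently. In this section $N\to\infty$, the number $q\ge1$ is arbitrary, and (5) is replaced by

$$s_0:=\frac{\ln^2(Nq)}{\sqrt N}\le s\le\frac1{50}.\tag{18}$$

Put $n=\lfloor N/3\rfloor$ and $w=1/s_0$. Let $D$ be the first $n$ neurons, $F$ the last $n$, and $A$ the remaining ones. Pair each $i\in D$ with $i'=i+N-n\in F$.

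For every $\mu$ and every $i\in D$ choose an independent gain $\gamma_{\mu i}$, equal to $w$ with probability $w^{-2}$ and to $1$ otherwise. Then $\mathbb E\gamma\le1.02$ and $\mathbb E\gamma^2\le2$. For $i,k\in D$ and $j\in A$ set

$$T_{ij}=-T_{i'j}=\sum_\mu\gamma_{\mu i}x_{\mu i}x_{\mu j}^\top,\qquad T_{i'k}=3\sum_\mu\gamma_{\mu i}x_{\mu i'}x_{\mu k}^\top+\frac n4\,\delta_{ik}I.\tag{19}$$

The reverse interconnections are the transposes, and there are none inside a group. The group $A$ sees only the differences $x_i-x_{i'}$. A pair of neurons in equal states therefore sends it neither signal nor noise.

Introduce the overlaps

$$m_A=\sum_{j\in A}\langle x_{1j},x_j\rangle,\qquad m_D=\sum_{i\in D}\langle x_{1i},x_i\rangle,$$

$$m_F=\sum_{i\in D}\gamma_{1i}\langle x_{1i'},x_{i'}\rangle,\qquad m=\sum_{i\in D}\gamma_{1i}\langle x_{1i},x_i-x_{i'}\rangle.$$

Apart from the noise of the patterns $\mu\ge2$, the fields in $D$, $A$ and $F$ are

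$$h_i=(\gamma_{1i}m_A+3m_F)x_{1i}+\frac n4x_{i'},\qquad h_j=m\,x_{1j},\qquad h_{i'}=\gamma_{1i}(3m_Dx_{1i'}-m_Ax_{1i})+\frac n4x_i.\tag{20}$$

Call $i\in D$ a *seed* if $\gamma_{1i}=w$. Whp there are at most $N/w^2$ seeds. We claim that the first two sweeps run as follows.

| Stage | Group | Overlaps at this stage | New states |
|---|---|---|---|
| 1 | $D$ | $m_A\approx sn,\ \ m_F\approx sn\,\mathbb E\gamma$ | $x_{1i}$ at seeds, $y_{i'}$ elsewhere |
| 2 | $A$ | $m\approx n/w$ | $x_{1j}$ |
| 3 | $F$ | $m_A\approx n,\ \ m_D\approx n/w^2$ | $-x_{1i}$ |
| 4 | $D$ | $m_A\approx n,\ \ m_F\approx0$ | $x_{1i}$ |
| 5 | $A$ | $m\ge2n$ | $x_{1j}$ |
| 6 | $F$ | $m_A\approx n,\ \ m_D=n$ | $x_{1i'}$ |

Regard the last column as the definition of a sequence of states. Each listed overlap is then a sum of independent terms with bounded variances. By Chebyshev's inequality the third column holds whp, where $\approx$ means equality up to $o(n/w)$. In the final state $X_1$ we also have $m_F\ge n$ and $m\approx n\,\mathbb E\gamma$.

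The states in this sequence are independent of the patterns $\mu\ge2$ and of their gains, so we may condition on them. Each coordinate of the noise is a linear combination, with coefficients of total modulus at most $4$, of sums

$$Q=\sum_{\mu\ge2}\alpha_\mu\sum_j\beta_{\mu j}.$$

All variables in one such sum are independent. Each equals $\pm1$ with probabilities $1/(2q)$ and $0$ otherwise, except that either the $\alpha_\mu$ or the $\beta_{\mu j}$ are multiplied by independent gains. The inner sum has at most $l=N$ terms. At stage 2 only seeds contribute, so there we take $l=N/w^2$.

If $t^2w^2l\le1$, the calculation in Lemma 1 together with $\mathbb E\gamma^2\le2$ gives

$$\mathbb Ee^{tQ}\le e^{Ct^2pl/q^2}.$$

By the choice of $w$, the value $t=3000\ln(Nq)/\sqrt{Nl}$ is admissible for large $N$. For $p\le c_0Nq^2/\ln(Nq)$, with a small absolute constant $c_0$, we obtain

$$\Pr\{|Q|>10^{-3}\sqrt{Nl}\}\le2(Nq)^{-2}.$$

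Hence whp every noise coordinate is at most $0.013n$ in modulus, at all six stages and in the final state. At stage 2 it is at most $0.013n/w$.

A field $\rho u+v$, where $u$ is a neuron state, selects $u$ whenever $\rho>2\|v\|_\infty$. We check this in (20).

* At stage 1, a seed has signal at least $(1-o(1))n$ against a remainder below $0.27n$. Any other neuron receives $n/4$ from its partner against a remainder below $0.1n$.
* At stages 2 and 5 the signal exceeds twice the noise.
* At stages 3 and 4 the leading term has size $(1-o(1))\gamma_{1i}n$ against a remainder below $0.3\gamma_{1i}n$.
* At stage 6 it has size $3\gamma_{1i}n$ against a remainder below $1.3\gamma_{1i}n$.

There are no interconnections inside a group, so the true dynamics follows the table. In the state $X_1$ the signal is at least $4n$ in $D$ and at least $(1-o(1))n$ in $A$, while the fields in $F$ are those of stage 6. So $X_1$ is a fixed point, and we have proved the following.

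**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $N\to\infty$, $q\ge1$ and $p\le c_0Nq^2/\ln(Nq)$, and let the noise satisfy (18). Then whp the network with the symmetric interconnections (19), started from $Y$, reaches $X_1$ in two sweeps and stays there. The interconnections do not depend on $a$ or $b$.*

## 6. DISCUSSION

Let us compare (2) with the earlier estimates, always under the conditions (5). For $s=q^{-\theta}$ with fixed $0<\theta<1$,

$$p_*=\frac1{(1-\sqrt\theta)^2}\cdot\frac{Nq^2s^2}{2\ln q}=\frac{\ln N}{(1-\sqrt\theta)^2\ln q}\;\bar p.$$

If $q$ is at least a fixed positive power of $N$, condition (17) is then automatic, and Theorem 1 gives exact recognition. For example, $q=\sqrt N$ and $\theta=0.81$ give asymptotically $200$ times the value (1). The gain is unbounded as the overlap approaches the chance level. For $qs=\exp(\ln^\beta q)$ with $0<\beta<1$, the value $p_*$ exceeds $Nq^2s^2/(2\ln q)$ by the factor $(4+o(1))\ln^{2-2\beta}q$.

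In the other direction, Theorem 2 limits the range of (1). For $a=0$, $b=1/2$ and $q=N^2$ we have $\bar p\sim2p_*$, so recognition at the load $\bar p$ fails for polynomially many sweeps. At $s=1$, Theorem 1 gives the lower bound $Nq^2/(2\ln q)$, which has the order predicted for the Potts network in [6].

Several ideas used here have earlier sources. For the Hopfield model, the one-step estimate is due to McEliece et al. [8], and the benefit of iteration was established by Komlós and Paturi [9] and Burshtein [10]. Uniform exponential bounds and the contraction of small error sets, as in Lemmas 3 and 5, go back to [9,11]. The description of the edge of a basin as an unstable point of an overlap recursion is familiar from highly diluted networks [12]. In the fully connected network we justify it by revealing the patterns neuron by neuron, and by the restricted dynamics of Section 4.4, which is a form of the cavity argument. The rule (19) draws on unequal power allocation in superposition codes [13] and on sparse internal representations [14].

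Some questions remain open. For $a>0$ the thresholds in Theorems 1 and 2 differ by the factor $(1+o(1))(1-2a)^{-2}$, so they match only when $a\to0$. Unless $q$ is very large, the converse covers a growing but finite number of sweeps. We do not claim that the constant in (17) or the constant $c_0$ is optimal.

Summarizing: 1) under (5), the Hebb network recognizes a pattern up to the load (2), even when almost all of its earliest updates are wrong; 2) for pure frequency noise this threshold is sharp on the time scale of Theorem 2; 3) in the range (18), a different recording rule makes the attainable load independent of the noise level.
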